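# Fair Scheduling with a Budget: How Many Job Sequences Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nicosia, Pacifici and Pferschy (2026) consider $n$ agents who share a single machine and whose utilities decrease with completion time. A budget can be spent on the intercepts or on the slopes of the utilities in order to raise the minimum utility. Their algorithms keep one job sequence for all budgets. We show that this can lose a factor arbitrarily close to $n$, and we ask how far the loss can be reduced by keeping $K$ sequences and using the best one for each budget. Utilities are non-negative throughout.

For linear utilities, either kind of budget and $K\ge2$, the worst-case loss is $\Omega(n^{1/(2K+1)})$ and $O(n^{1/(2K)})$. The upper bound is achieved in polynomial time. For intercept budgets, two sequences lose $\Theta(n^{1/4})$, a loss of $1+\varepsilon$ takes $\Theta(\varepsilon^{-1}\log n)$ sequences when $n^{-1/7}\le\varepsilon\le1/10$, and exact optimality takes $2^n$ sequences up to polynomial factors. With arbitrary non-increasing utilities and additive payments, $K$ sequences lose $\Theta(n^{1/K})$.

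Finally, when the sequence is part of the solution, both budget problems and one rescheduling problem, all reported to be polynomial, are strongly NP-hard for linear utilities.

## 1 Introduction

Fairness among agents who compete for a machine is an established theme in scheduling. Often the operator of the machine can do more than choose an order. It may refund an agent, or pay to slow down the rate at which a waiting job loses value. Nicosia et al. (2026) model these two options for linear utilities $u_j=b_j-a_jC_j$. A budget is spent on raising the intercepts $b_j$ or on lowering the slopes $a_j$, and the minimum utility is maximized.

Their algorithms (Sections 5.1 and 5.2 of that paper) start from the fair sequence computed by their rule MaxMinGreedy and give the budget to the agents who are worst off. They argue that MaxMinGreedy returns the same sequence afterwards, and they list both problems as polynomial. This argument shows that the payments are best for the sequence and that the sequence is best for the payments. The pair need not be optimal, however.

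For example, let $p_1=3$, $p_2=12$, $u_1=64-4C_1$ and $u_2=16-C_2$. The fair sequence $\langle2,1\rangle$ gives both agents utility 4, and an intercept budget of 16 raises this to 12. The sequence $\langle1,2\rangle$ gives utilities 52 and 1, and the same budget raises the minimum to 17.

The idea behind these algorithms remains attractive, since one would like to settle the order of the jobs before the budget is known. We determine how much of it can be saved by a *portfolio*, that is, a list of sequences from which one is picked once the budget is revealed. We obtain the following results for non-negative utilities.

- With linear utilities, no single sequence guarantees a ratio below $n$, for either kind of budget.
- For intercept budgets and linear utilities, a second sequence reduces the ratio to $\Theta(n^{1/4})$.
- For linear utilities, either kind of budget and each fixed $K\ge2$, a ratio of $O(n^{1/(2K)})$ can be guaranteed with $K$ sequences and not with fewer. For general utilities and additive payments, the exponent is twice as large.
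- Optimality for all budgets can require exponentially many sequences, and optimality for one given budget is strongly NP-hard, already for linear utilities.

Section 3 defines the problems and lists the results, which are proved in Sections 4–6 and the Appendix.

## 2 Related literature

The closest work is that of Nicosia et al. (2026), whose model we adopt. Their greedy rule is a form of the algorithm of Lawler (1973). They also maximize the minimum utility when a bounded number of jobs may be discarded, by combining binary search with the algorithm of Moore (1968). We use both procedures as subroutines.

A second line of research seeks solutions that are good for many fairness objectives at once. Kumar and Kleinberg (2006) and Goel and Meyerson (2006) do so with a single solution. Gupta et al. (2025), from whom we take the word portfolio, study the trade-off between size and guarantee for families of norms. Choosing one solution for each point of a geometric grid is a standard device in this area, and our upper bounds for general utilities follow that pattern. The main new ingredients here are the lower-bound instances and the construction that halves the exponent for concave utilities. The latter uses the list scheduling rule of Graham (1966). We know of no earlier portfolio bounds for the budget problems. Exponentially many optimal solutions occur in other parametric problems (Carstensen, 1983).

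Our hardness results are short consequences of the strong NP-hardness of total weighted tardiness, $1||\sum w_jT_j$ (Lawler, 1977; Lenstra et al., 1977). The slope problem also contains the maximization of $\sum w_j/C_j$, known as airplane refueling, which Harks (2026) proved NP-hard by a reduction from Partition. As in that paper, we use a long first job to control the reciprocals of the completion times.

## 3 Problem statement

A set $J$ of $n$ jobs with processing times $p_j>0$ is sequenced on one machine without idle time. We write $p(E)=\sum_{j\in E}p_j$ and $P=p(J)$. Job $j$ has a non-increasing utility function $u_j$ that is **non-negative on $[0,P]$**. This is the normalization of Nicosia et al., and all our ratios depend on it.

In a sequence $\sigma$, job $j$ has completion time $C_j$, utility $u_j(\sigma)=u_j(C_j)$, and *tail* $S_j=P-C_j$. The tail is the total length of the jobs that follow $j$, and utility is non-decreasing in it. A fair sequence $\sigma_F$ maximizes the minimum utility, and $u_F$ is its value. We write $z^+=\max\{z,0\}$.

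### 3.1 Budgets

**Intercepts.** Raising every agent to level $v$ in sequence $\sigma$ costs
$$F_\sigma(v)=\sum_{j\in J}\bigl(v-u_j(\sigma)\bigr)^+ .$$
With budget $B$, the sequence reaches $V_\sigma(B)=\max\{v:F_\sigma(v)\le B\}$, and the optimum is $V^*(B)=\max_\sigma V_\sigma(B)$. These definitions also cover additive payments with nonlinear utilities.

**Slopes.** For linear utilities, $a_j$ may be lowered by at most $a_j$. Hence level $v$ is attainable only if $v\le b_{\min}:=\min_jb_j$, and then it costs
$$G_\sigma(v)=\sum_{j\in J}\frac{(v-u_j(\sigma))^+}{C_j}.$$
We put $W_\sigma(A)=\max\{v\le b_{\min}:G_\sigma(v)\le A\}$ and $W^*(A)=\max_\sigma W_\sigma(A)$.

The algorithms of Nicosia et al. compute $V_{\sigma_F}(B)$ and $W_{\sigma_F}(A)$. They are therefore optimal if the sequence is prescribed.

**Observation 1.** *Let $\sigma$ be a sequence and let $k,q>0$.*

*(a) If at most $k$ jobs have utility below $q$, then $V_\sigma(B)\ge\min\{q,B/k\}$.*

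*(b) If $V_\sigma(B)\ge2q$, then at most $B/q$ jobs have utility at most $q$.*

*(c) For linear utilities and $v=\min\{b_{\min},V_\sigma(AP)\}$, we have $v/2\le W_\sigma(A)\le v$.*

*Proof.* For (a), pay $B/k$ to each job below $q$. For (b), each such job must receive at least $q$.

The upper bound in (c) follows from $C_j\le P$. For the lower bound, non-negativity gives $u_j(C)\ge b_j(1-C/P)$. So a job with utility below $v/2$ has $C_j>P/2$, and it contributes at most $(v-2u_j(\sigma))/P$ to $G_\sigma(v/2)$. Hence $G_\sigma(v/2)\le F_\sigma(v)/P\le A$. ∎

### 3.2 Portfolios

A *portfolio* is a set $\Pi$ of sequences. Its *ratio* is the least $\alpha\ge1$ such that
$$\max_{\sigma\in\Pi}V_\sigma(B)\ge V^*(B)/\alpha\qquad\text{for all }B\ge0 .$$
For each instance, take the best ratio of a portfolio with at most $K$ sequences. Let $\alpha_{\rm int}(n,K)$ be the supremum of this value over linear instances with at most $n$ jobs. Define $\alpha_{\rm gen}(n,K)$ in the same way over all utilities, and $\alpha_{\rm sl}(n,K)$ over linear instances with $W$ in place of $V$.

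By Observation 1(c), a portfolio with ratio $\alpha$ for intercepts has ratio at most $2\alpha$ for slopes. In particular,
$$\alpha_{\rm sl}(n,K)\le2\,\alpha_{\rm int}(n,K).\tag{1}$$

### 3.3 Summary of contributions

Table 1 collects the worst-case bounds. All hidden constants are absolute, and the lower bounds use no complexity assumption.

| | Linear, intercepts | Linear, slopes | General utilities | Theorems |
|---|---|---|---|---|
| Ratio, $K=1$ | $n$ | $\Theta(n)$ | $n$ | 2 |
| Ratio, $K=2$ | $\Theta(n^{1/4})$ | $\Omega(n^{1/5})$, $O(n^{1/4})$ | $\Theta(n^{1/2})$ | 3–5, 7 |
| Ratio, $K\ge3$ | $\Omega(n^{1/(2K+1)})$, $O(n^{1/(2K)})$ | $\Omega(n^{1/(2K+1)})$, $O(n^{1/(2K)})$ | $\Theta(n^{1/K})$ | 3, 5, 7 |
| Size for ratio $1+\varepsilon$ | $\Theta(\varepsilon^{-1}\log n)$ | not studied | $\Theta(\varepsilon^{-1}\log n)$ | 8 |
| Size for ratio 1 | $\ge2^{n-1}$, $O(n^22^n)$ | $\ge2^{n-2}$ | $\ge2^{n-1}$, $O(n^22^n)$ | 10 |

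*Table 1. Overview of the bounds. The fourth row assumes $n^{-1/7}\le\varepsilon\le1/10$.*

## 4 Portfolios of given size

### 4.1 A single sequence

We first show that the fair sequence can be very poor, and that no other choice of one sequence has a better guarantee for intercepts.

**Theorem 2.** *We have $\alpha_{\rm int}(n,1)=\alpha_{\rm gen}(n,1)=n$ and $n\le\alpha_{\rm sl}(n,1)\le2n$. The fair sequence achieves the upper bounds.*

*Proof.* The upper bounds follow from $V^*(B)\le u_F+B$, from $V_{\sigma_F}(B)\ge u_F+B/n$, and from Observation 1(c).

For the lower bounds, let $M\ge2$, $p_j=M^j-M^{j-1}$ and $u_j=(1+S_j)/M^{j-1}$. The sequence $\sigma_F=\langle n,\dots,1\rangle$ gives every job utility 1. Compare any other sequence with $\sigma_F$, starting from the end. At the first difference, a job $j'>j$ has the tail of job $j$, and its utility is at most $1/M$. That sequence loses a factor of at least $M$ at budget zero.

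If job $n$ is last, every other job has utility at least $p_n/M^{n-2}\ge M$. Job $n$ can be raised to $M$ with intercept budget $B=M$, or with slope budget $A=a_n=M^{1-n}$. So the optimum is at least $M$ in both cases. Since $AP<M$, the sequence $\sigma_F$ reaches at most $1+M/n$ in both cases. Letting $M\to\infty$ completes the proof. ∎

### 4.2 Lower bounds for several sequences

Our three constructions follow one scheme. Fix an integer $\lambda\ge2$. For $r=0,\dots,K$ we choose a level $v_r>0$ and an integer $t_r\ge0$, set $B_r=t_rv_r$, and check that $V^*(B_r)\ge v_r$.

A sequence $\sigma$ *serves* $r$ if $V_\sigma(B_r)\ge6v_r/\lambda$. A job is *$r$-poor* in $\sigma$ if its utility is at most $3v_r/\lambda$. By Observation 1(b),
$$\text{a sequence that serves }r\text{ has at most }\lambda t_r/3\text{ jobs that are }r\text{-poor}.\tag{2}$$
We then show that no sequence serves two indices. Any $K$ sequences leave one of the $K+1$ indices unserved, so their ratio exceeds $\lambda/6$.

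Each instance has at most $(2\lambda)^e$ jobs for some exponent $e$. Choosing $\lambda=\lfloor n^{1/e}/2\rfloor$ gives the bound $\Omega(n^{1/e})$, which is trivial if this value is below 2.

**Theorem 3.** *For every $K\ge2$, both $\alpha_{\rm int}(n,K)$ and $\alpha_{\rm sl}(n,K)$ are $\Omega(n^{1/(2K+1)})$.*

The idea is as follows. Budget $B_r$ pays for $t_r$ long jobs, which are placed at the end to give all other jobs a sufficient tail. A larger budget aims at a higher level and needs a longer final block. If that block consists of long jobs, it is too expensive for the smaller budget. If it consists of short jobs, they are too numerous even for the larger one. Several classes of short jobs are used so that this conflict arises for every pair of budgets.

*Proof.* Let $h=\lambda^{2K-1}$, $\mu=\lambda^{K+1}$ and $\eta=\mu^{-h}$. Put $x_j=\eta+S_j$. Job $j$ has the linear utility $x_j/y_j$, with the following data.

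| Jobs | Number | $p_j$ | $y_j$ |
|---|---|---|---|
| chain job $j$, for $j=1,\dots,h$ | 1 each | $(\mu-1)\mu^{j-1-h}$ | $\lambda^K\mu^{j-1-h}$ |
| class $i$, for $i=1,\dots,K$ | $\lambda^{2K+1}$ each | $\lambda^{2i-2K-2}$ | $\lambda^{i-1}$ |
| long jobs | $\lambda^{2K-2}$ | $1$ | $\lambda^K$ |

The chain has total length $1-\eta$, and its jobs have $y_j\le1/\lambda$. Class $i$ has total length $\lambda^{2i-1}$. No job is longer than 1, and there are at most $(K+1)\lambda^{2K+1}\le(2\lambda)^{2K+1}$ jobs. We set
$$t_0=0,\quad v_0=\lambda^{-K},\qquad t_r=\lambda^{2r-2},\quad v_r=\lambda^{r-1}\quad(1\le r\le K).$$

*Step 1: $V^*(B_r)\ge v_r$.* For $r=0$, end the sequence with the chain jobs $h,\dots,1$. Chain job $j$ then has $x_j=\mu^{j-1-h}$ and utility $v_0$. Every other job has $x_j\ge1$ and $y_j\le\lambda^K$, so its utility is at least $v_0$.

For $r\ge1$, build the sequence backwards from the end. Place $t_r$ long jobs, then the chain, then the classes $1,\dots,K$, and then the remaining long jobs.

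- The budget raises the $t_r$ final jobs to $v_r$.
- The chain and the classes $i\le r$ have utility at least $t_r/\lambda^{r-1}=v_r$.
- A class $i>r$ is followed by class $i-1$, so its utility is at least $\lambda^{2i-3}/\lambda^{i-1}\ge v_r$.
- The remaining long jobs have utility at least $\lambda^{2K-1}/\lambda^K\ge v_r$.

*Step 2: no sequence serves both $0$ and some $s\ge1$.* By (2), a sequence that serves 0 has no 0-poor job. We claim that it ends with the chain jobs $h,\dots,1$. Otherwise, let $j$ be the first position from the end at which it deviates. The job $j'$ in that position has $x_{j'}=\mu^{j-1-h}$ and $y_{j'}\ge\lambda y_j$. Its utility is at most $v_0/\lambda$, so it is 0-poor.

Thus all $h$ chain jobs have utility $\lambda^{-K}$ and are $s$-poor. Since $h>\lambda t_s/3$, the sequence does not serve $s$.

*Step 3: no sequence serves both $r$ and $s$ with $1\le r<s\le K$.* Suppose that one does. Put $L=\lambda^{2r-1}$, and let $E$ be the set of jobs with $x_j\le3L$. This set is a final block of the sequence, and $P>\lambda^{2K-1}>3L$. Hence
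$$\eta+p(E)>3L.\tag{3}$$
We bound the left side in four parts.

- The chain and $\eta$ together contribute at most 1.
- The classes $1,\dots,r$ contribute at most $\sum_{i\le r}\lambda^{2i-1}\le4L/3$.
- Jobs of class $r+1$ in $E$ have utility at most $3\lambda^{r-1}\le3v_s/\lambda$, so they are $s$-poor. By (2) there are at most $\lambda^{2K-1}/3$ of them. Each has length $\lambda^{2r-2K}$, so they contribute at most $L/3$.
- All other jobs have $y_j\ge\lambda^{r+1}$. Those in $E$ have utility at most $3\lambda^{r-2}$, so they are $r$-poor. By (2) there are at most $L/3$ of them, and they contribute at most $L/3$.

The total is at most $1+2L<3L$, which contradicts (3). This proves the bound for intercepts.

*Step 4: slopes.* Every intercept is at least $P/\lambda^K\ge\lambda^{K-1}\ge v_r$. Observation 1(c) therefore gives $W^*(B_r/P)\ge v_r/2$. If $\sigma$ does not serve $r$, then $W_\sigma(B_r/P)\le V_\sigma(B_r)<6v_r/\lambda$. So any $K$ sequences have ratio above $\lambda/12$. ∎

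An intercept budget can raise an agent above its best possible utility, which a slope budget cannot do. For $K=2$ this allows a smaller instance.

**Theorem 4.** *We have $\alpha_{\rm int}(n,2)=\Omega(n^{1/4})$.*

*Proof.* Take the preceding instance with $K=2$. Replace its two classes by $\lambda^4$ short jobs with $p_j=\lambda^{-2}$ and $y_j=1$, and change $v_2$ to $\lambda^2$. There are at most $(2\lambda)^4$ jobs.

The case $r=0$ of Step 1 and all of Step 2 are unchanged. For $r=1,2$, place backwards $t_r$ long jobs, the chain, the short jobs and the remaining long jobs. The budget pays for the final long jobs, and the chain and the short jobs have utility at least $t_r=v_r$. If $r=1$, the remaining long jobs have tail at least $\lambda^2$ and utility at least $v_1=1$. If $r=2$, none remain.

Suppose that a sequence serves 1 and 2, and let $E$ be the set of jobs with $x_j\le3\lambda$. Since $P>2\lambda^2>3\lambda$, we have $\eta+p(E)>3\lambda$. The long jobs in $E$ are 1-poor, so there are at most $\lambda/3$ of them. The short jobs in $E$ are 2-poor, so there are at most $\lambda^3/3$ of them, with total length at most $\lambda/3$. Thus $\eta+p(E)\le1+2\lambda/3$, a contradiction. ∎

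Step functions give a larger bound. The proof uses the same scheme and appears in the Appendix.

**Theorem 5.** *For every $K\ge2$, we have $\alpha_{\rm gen}(n,K)=\Omega(n^{1/K})$.*

### 4.3 Upper bounds

Linear utilities behave better than step functions because dividing a tail by $\lambda$ divides the utility by at most $\lambda$. The same holds for every non-negative concave utility. At this price, a small share of the jobs can supply the tails of all the others.

**Observation 6.** *Let the utilities be concave, let $\sigma$ be a sequence, let $\ell$ be a longest job, and let $\lambda\ge1$ be an integer. Then $J\setminus\{\ell\}$ can be split into sets $Y_1,\dots,Y_\lambda$, possibly empty, such that for each $i$ there is a sequence $\sigma^i$ with*
$$u_j(\sigma^i)\ge u_j(\sigma)/\lambda\quad(j\in Y_i),\qquad u_j(\sigma^i)\ge u_j(0)/\lambda\quad(j\notin Y_i\cup\{\ell\}).$$

*Proof.* Scan $\sigma$ from the end, skipping $\ell$, and add each job to a set of currently smallest total length. At all times, the lengths of any two sets differ by at most $p_\ell$. Let $\sigma^i$ consist of the jobs outside $Y_i\cup\{\ell\}$, then $Y_i$ in the order of $\sigma$, and then $\ell$.

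Suppose that $j$ joined $Y_i$ when this set had length $L$. Then $S_j(\sigma^i)=L+p_\ell$, while
$$S_j(\sigma)\le L+(\lambda-1)(L+p_\ell)+p_\ell=\lambda(L+p_\ell).$$
The same count at the end of the scan gives $P\le\lambda(p(Y_i)+p_\ell)$. So every job outside $Y_i\cup\{\ell\}$ has tail at least $P/\lambda$ in $\sigma^i$.

Finally, $g(S)=u_j(P-S)$ is non-decreasing and concave with $g(0)\ge0$. Hence $g(S/\lambda)\ge g(S)/\lambda$, and both inequalities follow. ∎

**Theorem 7.** *Let $K\ge2$.*

*(a) For concave utilities, some portfolio of at most $K$ sequences has ratio at most $4\lceil n^{1/(2K)}\rceil+4$.*

*(b) For general utilities, some portfolio of at most $K$ sequences has ratio at most $2\lceil n^{1/K}\rceil$.*

*For linear utilities with integer data, both portfolios can be computed in time polynomial in $K$ and the input size. Their ratios for slope budgets are at most twice these bounds.*

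*Proof.* For $h<n$, let $\tau_h$ be a sequence that maximizes the $(h+1)$-st smallest utility, and let $Z_h$ consist of its $h$ jobs of lowest utility. For $h\ge n$, take any sequence and put $Z_h=J$. If some sequence has at most $h$ jobs with utility below $q$, then all jobs below $q$ in $\tau_h$ belong to $Z_h$.

Both portfolios contain $\sigma_F$. Consider a budget $B$ with $v=V^*(B)>0$, and let $k$ be the number of jobs with utility below $v/2$ in an optimal sequence. Then $B\ge kv/2$. If $k=0$, then $u_F\ge v/2$ and we are done. Assume that $k\ge1$.

(a) Let $\lambda=\lceil n^{1/(2K)}\rceil$. For $r=1,\dots,K-1$, apply Observation 6 to $\tau_h$ with $h=\lambda^{2r}$. By averaging, one of the $\lambda$ sets, say $Y$, satisfies
$$\frac{|Y|}{n}+\frac{|Y\cap Z_h|}{h}\le\frac2\lambda.$$
Add the corresponding sequence $\pi_r$ to the portfolio. This choice does not depend on $B$.

A job with utility below $v/(2\lambda)$ in $\pi_r$ is of one of three kinds:

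1. it is the longest job $\ell$;
2. it has $u_j(0)<v/2$, which holds for at most $k$ jobs;
3. it belongs to $Y$ and has utility below $v/2$ in $\tau_h$.

If $k\le\lambda^{2K-2}$, choose the least $r\ge1$ with $k\le\lambda^{2r}$. Jobs of the third kind then lie in $Y\cap Z_h$, so there are at most $2\lambda^{2r-1}\le2\lambda k$ of them. If $k>\lambda^{2K-2}$, choose any $r$. Their number is then at most $|Y|\le2n/\lambda\le2\lambda k$.

In both cases at most $(2\lambda+2)k$ jobs are below $v/(2\lambda)$. Observation 1(a) gives $V_{\pi_r}(B)\ge v/(4\lambda+4)$.

(b) Let $\lambda=\lceil n^{1/K}\rceil$, and add $\tau_{\lambda^r}$ for $r=1,\dots,K-1$. Choose the least $r\in\{1,\dots,K\}$ with $k\le\lambda^r$. Some sequence of the portfolio has at most $\lambda^r\le\lambda k$ jobs below $v/2$; for $r=K$ every sequence does. By Observation 1(a), it reaches $v/(2\lambda)$.

For linear integer data, $\tau_h$ is found as in Section 4.4 of Nicosia et al. (2026). A binary search over the integer level $q$ uses Moore's algorithm to test whether all but $h$ jobs can attain $q$. The other steps are clearly polynomial. The statement on slopes follows as in (1). ∎

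In particular, $O(\log n)$ sequences give ratio 4 for intercepts and 8 for slopes. By Theorem 3, every constant ratio requires $\Omega(\log n)$ sequences.

## 5 Nearly optimal and optimal portfolios

### 5.1 Ratio $1+\varepsilon$

For ratios close to 1, linear utilities require as many sequences as general ones, up to a constant factor.

**Theorem 8.** *Let $n^{-1/7}\le\varepsilon\le1/10$, and consider intercept budgets. Every instance with $n$ jobs has a portfolio of $O(\varepsilon^{-1}\log n)$ sequences with ratio at most $1+\varepsilon$. Some linear instance with at most $n$ jobs requires $\Omega(\varepsilon^{-1}\log n)$ sequences for this ratio.*

*Proof.* The upper bound is proved in the Appendix. For the lower bound, let $m=\lceil n^{1/7}\rceil$, so that $\varepsilon m\ge1$. Take $m^2$ long jobs with length 1 and utility $S_j/m^2$, and $m^6$ short jobs with length $m^{-2}$ and utility $S_j$. The hypothesis implies $n\ge10^7$, so there are at most $n$ jobs.

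For each integer $t\in[m,m^2]$ we have $V^*(t^2)\ge t$. Indeed, place backwards $t$ long jobs, all short jobs and the remaining long jobs. The last group has tail at least $m^4$, so only the $t$ final jobs need payment.

Let $t<t'$ be two such integers. Suppose that one sequence reaches $(1-\varepsilon)t$ with budget $t^2$ and $(1-\varepsilon)t'$ with budget $t'^2$. The set $E$ of jobs with tail at most $(1-2\varepsilon)t'$ has length greater than $(1-2\varepsilon)t'$.

Each short job in $E$ needs at least $\varepsilon t'$ from the larger budget. These jobs therefore have total length at most $t'/(\varepsilon m^2)\le\varepsilon t'$. Each long job in $E$ has utility at most $1\le\varepsilon t$, so it needs at least $(1-2\varepsilon)t$ from the smaller budget. There are at most $t/(1-2\varepsilon)$ of them. Consequently
$$t>(1-2\varepsilon)(1-3\varepsilon)t'\ge(1-5\varepsilon)t',$$
which gives $t'<(1+10\varepsilon)t$.

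Start from $t=m$ and repeatedly replace $t$ by $\lceil(1+10\varepsilon)t\rceil\le(1+11\varepsilon)t$. This yields at least $(\ln m)/(11\varepsilon)$ values in $[m,m^2]$, and each needs its own sequence. ∎

### 5.2 Ratio 1

Exact statements transfer from intercepts to slopes by adding one long job. The following fact is proved in the Appendix.

**Observation 9.** *Take a linear instance with integer data and all $a_j\ge1$, and let $U\ge1$ be an integer. Put $Z=UP+1$ and $D=(2U+1)P$. Add a job 0 of length $Z$, and use the utilities*
$$\hat u_0(C)=D+U-(2U+1)(C-Z),\qquad\hat u_j(C)=D+b_j-a_j(C-Z).$$
*For integers $0\le v,B\le U$, a sequence reaches level $D+v$ with slope budget $B/Z$ if and only if it consists of job 0 followed by a sequence $\sigma$ with $F_\sigma(v)\le B$.*

**Theorem 10.** *Let $n\ge3$. On some linear instance with $n$ jobs, a portfolio that is optimal for all intercept budgets needs at least $2^{n-1}$ sequences. For slope budgets, the same holds with $2^{n-2}$. For intercept budgets and general utilities, $O(n^22^n)$ sequences always suffice.*

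*Proof.* For $j<n$, let $p_j=2^{j-1}$ and $u_j=p_jS_j$. Let $p_n=1$ and $u_n=4^n+2S_n$. The tail $s=S_n$ can take every value in $\{0,\dots,2^{n-1}-1\}$. Counting pairs of jobs gives
$$\sum_{j<n}u_j(\sigma)=\sum_{i<j<n}p_ip_j+(P-1-s).$$
Fix an integer $t$ in the same range. All jobs $j<n$ have utility below $4^n$, so
$$F_\sigma(4^n+2t)=c_t+s+2(t-s)^+=c_t+t+|s-t|,$$
where the integer $c_t$ does not depend on $\sigma$. With budget $c_t+t$, level $4^n+2t$ is therefore reached exactly by the sequences with $s=t$. Each of the $2^{n-1}$ values of $t$ needs its own sequence.

For slopes, apply Observation 9 to this instance with $n-1$ jobs, taking $U$ larger than all the levels and budgets used.

For the upper bound, a job's utility is determined by the set of its predecessors. So at most $n2^{n-1}$ utility values occur, and they cut the real line into $O(n2^n)$ intervals. On each interval, every $F_\sigma$ is affine with slope in $\{0,\dots,n\}$. For each interval and each slope that occurs, keep a sequence whose line is lowest. The resulting portfolio contains a minimizer of $F_\sigma(v)$ for every $v$, and in particular for $v=V^*(B)$. ∎

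## 6 Complexity for a given budget

We now turn to a single, known budget. Besides the two problems above, we consider the rescheduling problem $1|\mathit{resch},u_j\ge u_F|u_{n+1}$. Here the utility of a new job is maximized, while a compensation budget $R$ must keep every original agent at the old fair value $u_F$ or above.

Theorem 16 of Nicosia et al. (2026) states that this problem is polynomial, and its proof relies on the intercept procedure. Unless P = NP, none of the three problems has a polynomial algorithm.

**Theorem 11.** *For linear utilities, it is strongly NP-hard to compute $V^*(B)$, to compute $W^*(A)$, and to solve $1|\mathit{resch},u_j\ge u_F|u_{n+1}$.*

*Proof.* Given positive integers $p_j,w_j$ and non-negative integers $d_j,R$, it is strongly NP-hard to decide whether some sequence has $\sum_jw_j(C_j-d_j)^+\le R$ (Lawler, 1977; Lenstra et al., 1977). Let $H=P\max_jw_j$.

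For intercepts, use $u_j(C)=H+w_j(d_j-C)$. Then $F_\sigma(H)$ is the total weighted tardiness of $\sigma$, so the answer is yes if and only if $V^*(R)\ge H$.

For slopes, apply Observation 9 to this instance with $U=\max\{H,R\}$. Multiplying all utilities and the budget by $Z$ makes the data integral.

For rescheduling, let $q$ be the least possible maximum lateness, which is attained by the earliest due date order. We may assume that $q\ge1$, since otherwise the answer is yes. Use $u_j(C)=H+w_j(d_j+q-C)$. The earliest due date order gives every job at least $H$, and every order gives some job at most $H$. Thus $u_F=H$.

Let the new job have length $q$ and utility $P+q-C$. It obtains utility $P$ exactly when it is first. In that case the original jobs are delayed by $q$, and the compensation needed equals their weighted tardiness in the given instance. So utility $P$ is attainable with budget $R$ if and only if the answer is yes.

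In all three reductions, the utilities are non-negative and the numbers are polynomially bounded in those of the input. ∎

## 7 Conclusions

A budget changes the fair order of the jobs, and an algorithm that keeps one order can lose a factor arbitrarily close to $n$. For linear utilities, most of this loss disappears with a second sequence, a constant ratio requires logarithmically many, and optimality requires exponentially many. The small portfolios can be built from two procedures of Nicosia et al. (2026) and one list scheduling step.

Our bounds determine the number of sequences needed for ratio $O(n^{1/(2K)})$ for each fixed $K\ge2$, but they do not always determine the exponent. For intercepts with $K\ge3$, and for slopes with $K\ge2$, it lies between $1/(2K+1)$ and $1/(2K)$. Closing this gap remains open.

## Appendix

### Proof of Theorem 5

We use the scheme of Section 4.2. Let $t_0=0$, let $t_r=\lambda^{r-1}$ for $1\le r\le K$, and let $v_r=\lambda^r$ for $0\le r\le K$.

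There are $t_K$ long jobs of length 1. Their utility is 0 if $S_j<t_K$, and $v_K$ otherwise. There are also $\lambda^K$ short jobs of length $1/\lambda$. Their utility is $v_r$ for the largest $r$ with $t_r\le S_j$. In total there are at most $(2\lambda)^K$ jobs.

Place backwards $t_r$ long jobs, all short jobs and the remaining long jobs. The short jobs have total length $t_K$, so only the $t_r$ final jobs are below $v_r$. Hence $V^*(B_r)\ge v_r$.

Suppose that a sequence serves $r$ and $s$ with $r<s$. The jobs with tail below $t_s$ have total length at least $t_s$. The long ones among them have utility 0, so by (2) their total length is at most $\lambda t_r/3\le t_s/3$. The short ones have utility at most $v_s/\lambda$, so by (2) their total length is also at most $t_s/3$. This is a contradiction. ∎

### Proof of the upper bound in Theorem 8

Consider the numbers $\rho_i=\varepsilon(1+\varepsilon)^i$, $i\ge0$, that are smaller than $n$. There are $O(\varepsilon^{-1}\log(n/\varepsilon))=O(\varepsilon^{-1}\log n)$ of them. For each, choose a sequence $\sigma_i$ and a level $w_i\ge0$ with $F_{\sigma_i}(w_i)\le\rho_iw_i$ and $w_i$ as large as possible. The maximum exists because $F_\sigma$ is continuous and $F_\sigma(w)/w\to n$. The portfolio consists of these sequences and $\sigma_F$.

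Let $v=V^*(B)>0$ and $\rho=B/v$. There are three cases.

- If $(1+\varepsilon)\rho<\varepsilon$, then $u_F\ge v-B\ge v/(1+\varepsilon)$.
- If $(1+\varepsilon)\rho\ge n$, then every sequence reaches $B/n\ge v/(1+\varepsilon)$.
- Otherwise, some $i$ satisfies $\rho\le\rho_i\le(1+\varepsilon)\rho$, and so $w_i\ge v$. Since utilities are non-negative, $F_{\sigma_i}(w)/w$ is non-decreasing for $w>0$. Therefore $F_{\sigma_i}(v/(1+\varepsilon))\le\rho_iv/(1+\varepsilon)\le B$. ∎

### Proof of Observation 9

The new utilities are non-negative on $[0,Z+P]$, and all their intercepts are at least $D+U\ge D+v$. So only the budget restricts the level. Since $Z>BP$, we have
$$\frac{B+1}{Z+P}>\frac BZ.\tag{4}$$

If job 0 is not first, then $Z+1\le C_0\le Z+P$. Its utility falls short of $D+v$ by at least $U+1\ge B+1$, and by (4) the budget does not suffice.

If job 0 is first and is followed by $\sigma$, then job 0 needs no change, and all other completion times lie in $[Z,Z+P]$. The cost of level $D+v$ is therefore between $F_\sigma(v)/(Z+P)$ and $F_\sigma(v)/Z$. Since $F_\sigma(v)$ is an integer, (4) shows that this cost is at most $B/Z$ exactly when $F_\sigma(v)\le B$. ∎
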